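# Deterministic Relative-Error CUR Decomposition in Time Linear in the Number of Nonzeros

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Drineas, Mahoney and Muthukrishnan showed that a few randomly sampled columns and rows of an $m\times n$ matrix $A$ give an approximation nearly as good as the best rank $k$ approximation $A_k$. Randomized algorithms now find such approximations in time close to $\mathrm{nnz}(A)$, the number of nonzeros of $A$. Known deterministic algorithms either treat $A$ as dense or spend at least $k/\varepsilon$ operations per nonzero.

We give a deterministic algorithm that selects $O(k/\varepsilon)$ columns $C$ and $O(k/\varepsilon)$ rows $R$, which is optimal, and computes $U$ of rank at most $k$ with

$$\|A-CUR\|_F\le(1+\varepsilon)\|A-A_k\|_F .$$

For every fixed $\delta>0$ its running time is

$$O\big(\mathrm{nnz}(A)\,(k/\varepsilon)^{1/2+\delta}\big)+(m+n)\,\mathrm{poly}(k/\varepsilon,\log m).$$

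For constant $\varepsilon$, the first term is below the usual cost of multiplying $A$ by $k$ vectors. When $c$ columns are prescribed, we fit all of $A$ to them deterministically with only $O((c/\varepsilon)^\delta)$ operations per nonzero. This nearly derandomizes input-sparsity-time regression with many right-hand sides.

## 1 Introduction

### 1.1 Overview

One reason to approximate a data matrix by its own columns and rows is that they inherit its sparsity. It is natural to ask that the time needed to find them also reflect this sparsity. Drineas, Mahoney and Muthukrishnan [11] gave the first polynomial time relative-error approximation of the form $CUR$. Their algorithm is randomized and starts from the SVD of $A$, and they asked whether a deterministic algorithm exists.

The SVD and the randomness have since been removed separately. There are randomized algorithms that run in nearly input-sparsity time [4, 6, 8], and there are much slower deterministic algorithms [4, 10, 15].

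The fast methods cannot be derandomized by fixing a good sketch or starting vector. Suppose a deterministic algorithm multiplies $A$ or $A^T$ by fewer than $\min\{m,n\}$ vectors and always receives zero. Then $A$ could be zero, or a rank one matrix that annihilates all the queries, and relative error requires telling these apart. In this paper we use the sparsity pattern itself to obtain fast deterministic algorithms.

### 1.2 Problems and Main Results

Throughout, $\varepsilon\in(0,1]$, $K=\lceil 2k/\varepsilon\rceil$, and $\delta>0$ is an arbitrary constant. The letter $\kappa$ denotes constants that depend only on $\delta$. Put

$$T(A,K)=K^{\delta}\min\{\mathrm{nnz}(A)\sqrt K,\ mn\}.$$

**Column-based approximation.** The first problem is to find a few columns whose span captures $A$ about as well as $A_k$ does.

**Theorem 1** *There is a deterministic algorithm that, given $A\in\mathbb R^{m\times n}$, $k$ and $\varepsilon$, selects a matrix $C$ of $O(k/\varepsilon)$ columns of $A$ such that*

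$$\|A-CC^+A\|_2^2\le\frac1K\|A-A_k\|_F^2,\qquad \|A-CC^+A\|_F^2\le(1+\varepsilon)\|A-A_k\|_F^2 .$$

*It runs in $O(T(A,K)+(m+n)K^\kappa)$ time. With classical matrix multiplication it runs in $O(\mathrm{nnz}(A)K)+(m+n)K^{O(1)}$ time.*

Three lines of deterministic work are relevant. The first is derandomized volume sampling [10, 15], which selects very few columns but performs dense linear algebra on the whole matrix.

The second is Frequent Directions [14]. It gives a relative-error approximation in $O(mnk/\varepsilon)$ time, though not in terms of actual columns. Its version for sparse matrices [13] is randomized.

The third and closest consists of the deterministic coresets of Cohen, Elder, Musco, Musco and Persu [7] and of Feldman, Volkov and Rus [12]. Used in a merge-and-reduce tree, they give time $\mathrm{nnz}(A)\,\mathrm{poly}(k/\varepsilon,\log n)$. The cost per nonzero is then at least the coreset size, which is of order $k/\varepsilon^2$ or more, times logarithmic factors. Theorem 1 lowers this to $(k/\varepsilon)^{1/2+\delta}$, with no logarithms. For dense matrices it lowers the cost per entry to $(k/\varepsilon)^\delta$.

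**Column-row approximation.** The second problem is to find columns, rows, and a small matrix that links them.

**Theorem 2** *There is a deterministic algorithm that, given $A\in\mathbb R^{m\times n}$, $k$ and $\varepsilon$, returns $O(k/\varepsilon)$ columns $C$ of $A$, $O(k/\varepsilon)$ rows $R$ of $A$, and a matrix $U$ of rank at most $k$ such that*

$$\|A-CUR\|_F\le(1+\varepsilon)\|A-A_k\|_F .$$

*It runs in $O(T(A,K)+(m+n)(K\log m)^\kappa)$ time. With classical matrix multiplication it runs in $O(\mathrm{nnz}(A)K)+(m+n)K^{O(1)}$ time.*

Boutsidis and Woodruff [4] proved that these numbers of columns and rows are optimal up to constants. Their deterministic algorithm attains them in $O(mn^3k/\varepsilon)$ time. We know of no earlier deterministic relative-error algorithm for general sparse matrices that spends $o(k)$ operations per nonzero, even when the factors are unrestricted. For comparison, randomized block Krylov iteration [17] spends $O(k\log n/\sqrt\varepsilon)$.

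The proof includes a result of independent interest, Theorem 3. It shows that every column of $A$ can be fitted to any given $m\times c$ matrix, within a factor $1+\varepsilon$, at a cost of $O((c/\varepsilon)^\delta)$ per nonzero.

These results fall short of a complete derandomization of [6], because the factor $\sqrt K$ remains in the selection step. Also, $\kappa$ grows rapidly as $\delta\to0$, so the faster versions are of theoretical interest only.

### 1.3 Technical Overview of the Analysis

**Selection Method.** We split the columns into blocks and discard a constant fraction of each block, looking only at its Gram matrix. A constant multiplicative distortion is harmless, since only the span of the surviving columns is used. Only an additive error of $\|A-A_k\|_F^2/K$ has to be controlled, as in ridge leverage score sampling [8]. Blocks of size $O(K)$ therefore suffice in the first round.

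Later rounds use slowly growing blocks, so that both the errors and the costs are summable. This device comes from deterministic constructions of $\varepsilon$-approximations [5].

**Outline of Proofs.** After selection, the remaining obstacle is the product $C^+A$, which classically costs $c$ operations per nonzero. We show that, for each $z$, the range of $C$ determines a set of $z\cdot\mathrm{poly}(c/\varepsilon)$ coordinates with the following property. For *every* vector with $z$ nonzeros, deleting the entries outside this set changes its projection by only a small fraction of its *distance* to the range of $C$.

This reduces an arbitrary sparsity pattern to a few submatrices, each with area at most $\mathrm{poly}(c/\varepsilon)$ times the number of nonzeros in its original columns. For these we use a pruned form of a recursion of Schönhage [18]. The pruning idea is due to Alman and Vassilevska Williams [2]. Appendix A proves the version we need in full.

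## 2 Preliminaries

We write $A_{(i)}$ and $A^{(j)}$ for the rows and columns of $A$, $|v|$ for the Euclidean norm, and $v_J$ for the restriction of $v$ to the coordinates in $J$. We assume $m,n\ge2$. Let

$$\tau(M)=\|M-M_k\|_F^2=\min_P\|(I-P)M\|_F^2,$$

where $P$ ranges over orthogonal projectors of rank at most $k$. If the columns of $M$ are split into blocks $B_1,\dots,B_s$, using the same $P$ for all blocks gives

$$\sum_i\tau(B_i)\le\tau(M).\tag{1}$$

The input is a list of nonzero entries. We count exact arithmetic operations, square roots and comparisons. As is customary, the SVD of a $b\times b$ matrix is charged $\mathrm{poly}(b)$ time. We use it only when $b$ is polynomial in $k$, $c$, $1/\varepsilon$ and $\log(mn)$. Two published results are needed.

**Fact 1** (Cohen, Nelson and Woodruff [9], extending [3]) *Let $Z\in\mathbb R^{d\times b}$ satisfy $\|Z\|_2\le1$ and $\|Z\|_F^2\le s$, where $s\ge1$, and let $\theta\in(0,1)$. In deterministic $\mathrm{poly}(b,d)$ time one can find a diagonal $S$ with $O(s/\theta^2)$ nonzeros such that $\|Z(S^2-I)Z^T\|_2\le\theta$.*

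In particular, after whitening, any nonnegative combination of matrices $y_iy_i^T$ with $y_i\in\mathbb R^d$ can be replaced by one with $O(d/\theta^2)$ terms that is within factors $1\pm\theta$ of it in the semidefinite order.

**Fact 2** (Lotti and Romani [16]) *For every $\delta>0$ there is an integer $q$ such that a $b\times b^q$ matrix and a $b^q\times b$ matrix can be multiplied in $O(b^{q+1+\delta})$ operations.*

## 3 The Column-Based Low-Rank Approximation

### 3.1 The Algorithm for Column Selection

Call $M'$ an *$\eta$-reduction* of $M$ if it consists of rescaled columns of $M$ and

$$MM^T\preceq e^{\eta}M'M'^T+(e^{2\eta}-1)\frac{\tau(M)}K I,\tag{2}$$

$$\|(I-P)M'\|_F^2\le e^{\eta}\|(I-P)M\|_F^2\tag{3}$$

for every orthogonal projector $P$ of rank at most $k$. Both conditions weaken as $\eta$ grows. Lemma 2 below computes an $\eta$-reduction with at most $a_0K/\eta^2$ columns from $M^TM$, where $a_0$ is an absolute constant. Put

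$$\eta_i=\frac1{12i^2},\qquad b_i=\lceil 4a_0K/\eta_i^2\rceil .$$

1. Discard zero columns. For $0\le t\le\log_2m$, let $A[t]$ consist of the columns whose number of nonzeros lies in $[2^t,2^{t+1})$. We call $A[t]$ a class.

2. Process each class in rounds $i=1,2,\dots$. Let $N$ be its current number of columns.
   - If $N>b_i$, split the columns into $\lceil N/b_i\rceil$ blocks of size at most $b_i$, and replace each block by an $\eta_i$-reduction.
   - If $N\le b_i$, replace all the current columns by a $\frac1{12}$-reduction and stop.

3. Concatenate the results for all classes and take one more $\frac1{12}$-reduction $\tilde C$. Return the corresponding unscaled columns $C$ of $A$.

### 3.2 Proof of Theorem 1

We first check that reductions can be combined.

**Lemma 1** *Replacing each block of columns of $M$ by an $\eta$-reduction gives an $\eta$-reduction of $M$. An $\eta'$-reduction of an $\eta$-reduction of $M$ is an $(\eta+\eta')$-reduction of $M$.*

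*Proof.* For the first claim, sum (2) and (3) over the blocks and use (1). For the second, condition (3) is immediate. It also gives $\tau(M')\le e^\eta\tau(M)$ for the intermediate matrix $M'$. Substituting one instance of (2) into the other, the coefficient of $\tau(M)I/K$ is at most

$$e^{2\eta}(e^{2\eta'}-1)+e^{2\eta}-1=e^{2(\eta+\eta')}-1.\qquad∎$$

The next lemma handles one block. It is a variant of constructions in [7, 8].

**Lemma 2** *Let $M$ have $b$ columns and let $\eta\in(0,1]$. Given $M^TM$, one can compute in $\mathrm{poly}(b)$ time a diagonal $S$ with at most $a_0K/\eta^2$ nonzeros such that $MS$ is an $\eta$-reduction of $M$.*

*Proof.* Let $M=U\Sigma V^T$ be the thin SVD, $\tau=\tau(M)$ and $\lambda=\tau/K$. Define a matrix $Z$ and a row vector $g$ by

$$Z=(\Sigma^2+\lambda I)^{-1/2}\Sigma V^T,\qquad g_j=|(M-M_k)^{(j)}|/\sqrt\tau,$$

with $g=0$ if $\tau=0$. Both are computable from $M^TM$. We have $\|Z\|_2\le1$, $|g|\le1$, and

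$$\|Z\|_F^2=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}\le k+K .$$

Put $\theta=\eta/5$. Append $g$ to $Z$ as a row, divide by $\sqrt2$, and apply Fact 1 with accuracy $\theta/2$. This gives $S$ with $O(K/\eta^2)$ nonzeros and

$$\|Z(S^2-I)Z^T\|_2\le\theta,\qquad |g(S^2-I)g^T|\le\theta .$$

Let $\Delta=M(S^2-I)M^T$, and let $P_k$ project onto the range of $M_k$. Since $M=U(\Sigma^2+\lambda I)^{1/2}Z$, these inequalities yield

$$\pm\Delta\preceq\theta(MM^T+\lambda I),\qquad |\mathrm{tr}((I-P_k)\Delta)|\le\theta\tau.\tag{4}$$

The first gives $(1-\theta)MM^T\preceq MS^2M^T+\theta\lambda I$. As $\theta/(1-\theta)\le\eta/4$, condition (2) follows.

For (3), fix $P$ and let $\phi=\|(I-P)M\|_F^2$, so that $\phi\ge\tau\ge k\lambda$. Let $\Pi$ project onto the sum of the ranges of $P$ and $P_k$. Then

$$I-P=(I-P_k)+(\Pi-P)-(\Pi-P_k).$$

Here $\Pi-P$ and $\Pi-P_k$ are orthogonal projectors of rank at most $k$, dominated by $I-P$ and $I-P_k$ respectively. By (4),

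$$\mathrm{tr}((I-P)\Delta)\le\theta\tau+\theta(\phi+k\lambda)+\theta(\tau+k\lambda)\le\eta\phi .$$

The left side equals $\|(I-P)MS\|_F^2-\phi$, which proves (3). ∎

To compute the Gram matrices we separate light and heavy rows, as in [19].

**Lemma 3** *If $M\in\mathbb R^{m\times b}$ has $z$ nonzeros, then $M^TM$ can be computed in time $O(b^\delta\min\{z\sqrt b,\,mb\}+b^\kappa)$, or classically in time $O(zb+b^2)$.*

*Proof.* List the nonzero rows in $O(z+b)$ time, using a work array of length $m$ that is initialized once and cleaned after each use. We must sum the outer products of these rows. A row with $s$ nonzeros can be added directly in $O(s^2)$ time, which gives the classical bound.

For the faster bound, do this only when $s\le\sqrt b$, at total cost $O(\min\{z\sqrt b,mb\})$. There remain $h\le\min\{z/\sqrt b,m\}$ rows. Treat them as dense and apply Fact 2 to batches of $b^q$ rows. This costs $O((h+b^q)b^{1+\delta})$. ∎

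**Error.** We have $\sum_i\eta_i+\frac2{12}<\frac13$. By Lemma 1, $\tilde C$ is a $\frac13$-reduction of $A$, and it has $O(K)$ columns. Since $e^{2/3}-1<1$,

$$AA^T\preceq e^{1/3}\tilde C\tilde C^T+\frac{\tau(A)}KI .$$

Multiply on both sides by $I-CC^+$, which annihilates $\tilde C$. For $E=(I-CC^+)A$ we get $\|E\|_2^2\le\tau(A)/K$. Projection does not increase singular values, so

$$\|E\|_F^2\le k\|E\|_2^2+\tau(E)\le(1+k/K)\,\tau(A).$$

This proves both error bounds.

**Running time.** A round with $N>b_i$ has at most $2N/b_i$ blocks, and each keeps at most $b_i/4$ columns. So if $A[t]$ has $n_t$ columns, at most $n_t2^{1-i}$ of them enter round $i$. By Lemmas 2 and 3, the class costs

$$O\Big(\sum_{i\ge1}n_t2^{-i}\big(b_i^\delta\min\{2^t\sqrt{b_i},\,m\}+b_i^\kappa\big)\Big).$$

As $b_i=O(Ki^4)$, the series is within a constant factor of its first term. Since $\sum_tn_t2^t\le\mathrm{nnz}(A)$, Step 2 takes $O(T(A,K)+nK^\kappa)$ time. With the classical bound of Lemma 3 it takes $O(\mathrm{nnz}(A)K)+nK^{O(1)}$ time.

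In Step 3 there are $O(K)$ columns per class. Load each column in turn into the work array and take its inner products with the columns of the same or a lower class. The whole Gram matrix costs $O(K^2\sum_{t\le t'}2^t)=O(K^2m)$. Lemma 2 then costs $\mathrm{poly}(K\log m)\le mK^{O(1)}$. This completes the proof of Theorem 1.

## 4 The Column-Row-Based Low-Rank Approximation

We first solve the regression problem for given columns. The matrix $C$ in Section 4.1 is arbitrary and need not come from $A$.

### 4.1 Algorithm for Fitting A, Given Columns C

Let $C\in\mathbb R^{m\times c}$ and $\gamma\in(0,1]$. Let $a_1$ be the absolute constant of Lemma 4 below.

1. Compute a matrix $Q$ whose columns are an orthonormal basis of the range of $C$.

2. Starting from $I_0=\{1,\dots,m\}$, apply Lemma 4 repeatedly to obtain $I_0\supset I_1\supset\cdots$. Stop when fewer than $a_1c$ indices remain.

3. Split $A$ into the classes $A[t]$ of Section 3.1. For $z=2^{t+1}$, let $H_z$ be the first set of the chain with fewer than $8a_1^2c^2z/\gamma^2$ elements. Set the entries of $A[t]$ outside the rows $H_z$ to zero. Call the resulting matrix $A'$.

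4. Compute $Q^TA'$ one class at a time by Theorem 4 of Appendix A. Return $X=(C^+Q)(Q^TA')$.

**Theorem 3** *Let $D=\lceil 2c/\gamma\rceil$. The algorithm is deterministic, runs in $O(\mathrm{nnz}(A)D^\delta+(m+n)(D\log m)^\kappa)$ time, and satisfies, for every column $j$,*

$$|CX^{(j)}-CC^+A^{(j)}|\le\gamma\,|A^{(j)}-CC^+A^{(j)}| .$$

*In particular, $|A^{(j)}-CX^{(j)}|^2\le(1+\gamma^2)\min_x|A^{(j)}-Cx|^2$.*

The lemma behind Step 2 finds many coordinates on which no vector of the subspace is exceptionally large. Its proof peels off coresets one after another, a device used for robust shape fitting in [1].

**Lemma 4** *There is an absolute constant $a_1\ge1$ with the following property. Given a set $I$ of $N\ge a_1c$ row indices, one can find $I'\subset I$ with $|I'|\le3N/4$ in $N\,\mathrm{poly}(c\log m)$ time, such that for every $i\in I\setminus I'$ and every $v$ in the range of $Q$, at least $N/(a_1c)$ indices $j$ satisfy $v_j^2\ge v_i^2/(a_1c)$.*

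*Proof.* Let $y_i$ be the vector $Q_{(i)}^T$ with a coordinate equal to $1$ appended. By Fact 1, every nonempty $J\subseteq I$ has a subset $L$ of at most $\ell=O(c)$ indices, with weights $w_j\ge0$, such that

$$\frac12\sum_{j\in J}y_jy_j^T\preceq\sum_{j\in L}w_jy_jy_j^T\preceq2\sum_{j\in J}y_jy_j^T .$$

Call $L$ a layer of $J$. The appended coordinate shows that $\sum_jw_j\le2N$. The other coordinates then give, for every $v$ in the range of $Q$,

$$\max_{j\in L}v_j^2\ge\frac{|v_J|^2}{4N}.\tag{5}$$

Choose $a_1\ge\max\{16,4\ell/c\}$. Start with $J=I$ and delete a layer of the current $J$, doing so $\lfloor N/(2\ell)\rfloor\ge N/(a_1c)$ times. The remaining set $J^*$ has at least $N/2$ elements.

The leverage scores of the submatrix of $Q$ with rows $J^*$ sum to at most $c$, so at most $N/4$ of them exceed $4c/N$. Thus at least $N/4$ indices $i\in J^*$ have score at most $4c/N$. Each satisfies $v_i^2\le(4c/N)|v_{J^*}|^2$ for all $v$ in the range of $Q$. Remove these indices from $I$ to obtain $I'$. Every layer came from a superset of $J^*$, so by (5) it contains an index $j$ with $v_j^2\ge v_i^2/(16c)$. The layers are disjoint, which proves the stated property.

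To find the layers quickly, maintain a balanced binary tree with leaves $I$. Each node stores a weighted subset of the undeleted indices below it. This subset is obtained from those of its children by Fact 1 with $\theta=1/(10\log_2(2m))$, and has size $O(c\log^2m)$. The root approximates $\sum_{j\in J}y_jy_j^T$ within factors $0.9$ and $1.11$. One more application of Fact 1, with $\theta=1/3$, gives a layer. Deleting an index requires recomputing only its ancestors, in $\mathrm{poly}(c\log m)$ time. ∎

*Proof of Theorem 3.* Let $a$ be a column of $A[t]$ and $z=2^{t+1}$. Let $F$ be the support of $a$, let $F^c$ be its complement, and let $G=F\setminus H_z$. We claim that every $v$ in the range of $Q$ satisfies

$$|v_G|\le\frac\gamma2\,|v_{F^c}|.\tag{6}$$

Each $i\in G$ was removed from a set of size at least $8a_1^2c^2z/\gamma^2$. By Lemma 4, at least $8a_1cz/\gamma^2$ indices $j$ have $v_j^2\ge v_i^2/(a_1c)$. Since $|F|\le z$, at least half of them lie in $F^c$. Hence $|v_{F^c}|^2\ge4zv_i^2/\gamma^2$. Summing over the at most $z$ indices $i\in G$ proves (6).

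Write $a=v+e$ with $v=QQ^Ta$. As $a$ vanishes on $F^c$, we have $v_{F^c}=-e_{F^c}$. So (6) gives

$$|a_G|\le|e_G|+|v_G|\le2|e| .$$

The corresponding column $a'$ of $A'$ differs from $a$ only on $G$. For any unit vector $u$ in the range of $Q$, a second use of (6) gives

$$|u^T(a-a')|\le|u_G|\,|a_G|\le\gamma|e| .$$

Thus $|QQ^T(a-a')|\le\gamma|e|$. Since $CX=QQ^TA'$, this is the first claim. The second follows by Pythagoras.

Step 1 and the final product in Step 4 take $(m+n)\,\mathrm{poly}(c)$ time. Step 2 takes $m\,\mathrm{poly}(c\log m)$ time, because the sets shrink geometrically. For class $t$, Step 4 multiplies a sparse $n_t\times|H_z|$ matrix by the rows $H_z$ of $Q$, padded to $D$ columns. By the choice of $H_z$,

$$n_t|H_z|=O(D^2n_tz)=O(D^2\,\mathrm{nnz}(A[t])).$$

By Theorem 4 this product costs $O(\mathrm{nnz}(A[t])D^\delta+(n_t+m)D^\kappa)$, which also covers Step 3. Summing over the $O(\log m)$ classes finishes the proof. ∎

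### 4.2 Proof of Theorem 2

Apply Theorem 1 to $A$ and to $A^T$ to obtain $C$ and $R$. Put $P_C=CC^+$, $P_R=R^+R$, $\tau=\tau(A)$ and $B=P_CAP_R$. Both $\|(I-P_C)A\|_2^2$ and $\|A(I-P_R)\|_2^2$ are at most $\tau/K$.

Weyl's inequality applied to $AA^T=AP_RA^T+A(I-P_R)A^T$ gives $\sigma_i^2(AP_R)\ge\sigma_i^2(A)-\tau/K$. The same argument on the other side gives $\sigma_i^2(B)\ge\sigma_i^2(AP_R)-\tau/K$.

Every matrix $Y$ with $Y=P_CYP_R$ satisfies

$$\|A-Y\|_F^2=\|A-B\|_F^2+\|B-Y\|_F^2.\tag{7}$$

Taking $Y=0$ and $Y=B_k$, we obtain

$$\|A-B_k\|_F^2=\|A\|_F^2-\|B_k\|_F^2\le\tau+2k\tau/K\le(1+\varepsilon)\tau.\tag{8}$$

Now apply Theorem 3 with $\gamma=\varepsilon/6$ and with $\delta/2$ in place of $\delta$. Let $\hat B=CXP_R$. By Theorems 3 and 1,

$$\|B-\hat B\|_F\le\gamma\|A-P_CA\|_F\le\gamma\sqrt{2\tau}.$$

Return $U=C^+\hat B_kR^+$, so that $CUR=\hat B_k$. Since $\hat B_k$ is a best rank $k$ approximation of $\hat B$,

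$$\|B-\hat B_k\|_F\le\|B-\hat B\|_F+\|\hat B-B_k\|_F\le\|B-B_k\|_F+2\|B-\hat B\|_F .$$

Together with (7) and (8), this gives

$$\|A-CUR\|_F\le\|A-B_k\|_F+2\gamma\sqrt{2\tau}\le\Big(1+\frac\varepsilon2+\frac{\sqrt2\,\varepsilon}3\Big)\sqrt\tau\le(1+\varepsilon)\sqrt\tau .$$

The matrix $\hat B$ is never formed. In orthonormal bases of the column space of $C$ and the row space of $R$ it has size $O(K)\times O(K)$, so $U$ is obtained from $X$ in $(m+n)K^{O(1)}$ time. In Theorem 3 we have $D=O(K^2)$, so its leading term is $O(\mathrm{nnz}(A)K^\delta)=O(T(A,K))$. For the classical bound, compute $X=C^+A$ exactly instead, with $O(K)$ operations per nonzero. This proves Theorem 2.

## 5 Concluding Remarks

Relative-error CUR decompositions of optimal size can be found without randomness at a cost per nonzero that is independent of the dimensions and sublinear in the rank. Several questions remain.

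- Can the factor $\sqrt K$ be removed? It enters only through Lemma 3. An algorithm for $M^TM$ with running time $O(zb^a+b^{O(1)})$, where $a>0$, would replace $K^{1/2+\delta}$ by $K^a$ in Theorems 1 and 2.
- Can $o(k)$ operations per nonzero be achieved deterministically without fast matrix multiplication?
- Do the same bounds hold in finite precision?

## References

[1] P.K. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.*, 39, 2008.

[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. Preprint, 2026. (Cited from memory, for attribution only.)

[3] J. Batson, D.A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

[4] C. Boutsidis and D.P. Woodruff. Optimal CUR matrix decompositions. *SIAM J. Comput.*, 46, 2017.

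[5] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 21, 1996.

[6] K.L. Clarkson and D.P. Woodruff. Low rank approximation and regression in input sparsity time. In *STOC*, 2013.

[7] M.B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In *STOC*, 2015.

[8] M.B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

[9] M.B. Cohen, J. Nelson, and D.P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

[10] A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. In *FOCS*, 2010.

[11] P. Drineas, M.W. Mahoney, and S. Muthukrishnan. Polynomial time algorithm for column-row based relative-error low-rank matrix approximation. DIMACS Technical Report 2006-04, 2006.

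[12] D. Feldman, M. Volkov, and D. Rus. Dimensionality reduction of massive sparse datasets using coresets. In *NIPS*, 2016.

[13] M. Ghashami, E. Liberty, and J.M. Phillips. Efficient Frequent Directions algorithm for sparse matrices. In *KDD*, 2016.

[14] M. Ghashami, E. Liberty, J.M. Phillips, and D.P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 45, 2016.

[15] V. Guruswami and A.K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

[16] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.*, 23, 1983.

[17] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. In *NIPS*, 2015.

[18] A. Schönhage. Partial and total matrix multiplication. *SIAM J. Comput.*, 10, 1981.

[19] R. Yuster and U. Zwick. Fast sparse matrix multiplication. *ACM Trans. Algorithms*, 1, 2005.

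## A Multiplying a Sparse Matrix by a Thin Matrix

The method of [2] computes selected entries of a product of two thin matrices. We need the transposed operation, with an arbitrarily small power of the thin dimension per nonzero.

**Theorem 4** *Let $D\ge2$, let $M\in\mathbb R^{N_1\times N_2}$ be given by its nonzeros, and let $Y\in\mathbb R^{N_2\times D}$. Then $MY$ can be computed deterministically in time*

$$O\big(\mathrm{nnz}(M)D^\delta+N_1N_2/D^2+(N_1+N_2)D^\kappa\big).$$

*Proof.* Choose $\theta\in(0,\frac12)$ with $2^{\mathsf H(\theta)}9^\theta\le2^\delta$, where $\mathsf H$ is the binary entropy. Then choose an integer $h\ge3$ such that $L=h^2$ satisfies $2(9/L)^\theta\le4^{-3}$. Put $n_0=h\,3^{L-1}$. These constants depend only on $\delta$.

**A constant-size identity.** View $x,y\in\mathbb R^4$ as $2\times2$ arrays. Extend $x$ to a $3\times3$ array $u(x)$ whose third column is zero and whose column sums are zero. Extend $y$ to a $3\times3$ array $v(y)$ whose third row is zero and whose row sums are zero. Expanding the product gives Schönhage's identity: for any numbers $\phi_s$ and $\psi_t$,

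$$\sum_{s,t=1}^3\big(u_{st}(x)+\phi_s\big)\big(v_{st}(y)+\psi_t\big)=\langle x,y\rangle+\Big(\sum_s\phi_s\Big)\Big(\sum_t\psi_t\Big).\tag{9}$$

Let $X_0,Y_0\in\mathbb R^{n_0\times4}$, with rows indexed by $\{1,\dots,h\}\times\{1,2,3\}^{L-1}$. Index the $L$ positions of a string $f\in\{1,2,3\}^L$ by pairs $\ell=(\ell_1,\ell_2)\in\{1,\dots,h\}^2$. Write $f\setminus\ell$ for $f$ with position $\ell$ deleted. Let $W$ be the set of pairs $(f,g)$ of such strings, and define the linear forms

$$\alpha_{f,g}(X_0)=\sum_\ell u_{f_\ell g_\ell}\big((X_0)_{(\ell_1,f\setminus\ell)}\big),\qquad \beta_{f,g}(Y_0)=\sum_\ell v_{f_\ell g_\ell}\big((Y_0)_{(\ell_2,g\setminus\ell)}\big).$$

Let $\Omega$ be the set of pairs of row indices. Then $|\Omega|=n_0^2$ and $|W|=(9/L)|\Omega|$.

Fix $o=(i,j)\in\Omega$, with $i=(\ell_1,f')$ and $j=(\ell_2,g')$, and put $\ell=(\ell_1,\ell_2)$. Nine pairs $(f,g)$ have $f\setminus\ell=f'$ and $g\setminus\ell=g'$. They are indexed by $(s,t)=(f_\ell,g_\ell)$. For these pairs, the summands of $\alpha_{f,g}$ at positions other than $\ell$ do not depend on $t$. Likewise, those of $\beta_{f,g}$ do not depend on $s$. Call their sums $\phi_s$ and $\psi_t$, so that (9) applies.

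Define $\alpha_o=-\sum_s\phi_s$ and $\beta_o=\sum_t\psi_t$. Let $\Gamma(o)\subset\Omega\cup W$ consist of $o$ itself and the nine pairs. Then

$$\langle(X_0)_{(i)},(Y_0)_{(j)}\rangle=\sum_{w\in\Gamma(o)}\alpha_w(X_0)\,\beta_w(Y_0).\tag{10}$$

**Its tensor power.** By padding, assume $D=4^p$. Put $N=n_0^p=D^{O(1)}$, and first suppose that $M$ is $N\times N$. Its entries $M_o$ are indexed by words $o\in\Omega^p$. For $w\in(\Omega\cup W)^p$, let $\alpha_w$ and $\beta_w$ be the tensor products of the forms of its letters. They are linear forms on $\mathbb R^{N\times D}$. Let

$$\mu_w(M)=\sum_{o:\ w\in\Gamma(o_1)\times\cdots\times\Gamma(o_p)}M_o .$$

The $p$-th tensor power of (10) gives $\mathrm{tr}(X^TMY)=\sum_w\mu_w(M)\alpha_w(X)\beta_w(Y)$ for all $X\in\mathbb R^{N\times D}$. Identifying $\alpha_w$ with its matrix of coefficients,

$$MY=\sum_w\mu_w(M)\,\beta_w(Y)\,\alpha_w.\tag{11}$$

**Computing $\mu$.** Start with the list of nonzeros of $M$, each stored with its word. For $r=1,\dots,p$, replace every listed word by the ten words obtained by changing its $r$-th letter $o_r$ to a member of $\Gamma(o_r)$. Merge equal words by adding their values, using a reusable table of size $D^{O(1)}$. The final list gives $\mu(M)$.

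We bound the length of the list at any stage. The number of listed words with at most $\theta p$ letters from $W$ is at most

$$\mathrm{nnz}(M)\sum_{d\le\theta p}\binom pd9^d\le\mathrm{nnz}(M)\big(2^{\mathsf H(\theta)}9^\theta\big)^p\le\mathrm{nnz}(M)D^{\delta/2}.$$

The number of all words with more than $\theta p$ letters from $W$ is at most

$$2^p(9/L)^{\theta p}|\Omega|^p\le N^2/D^3 .$$

Since $p=O(\log D)$, computing $\mu(M)$ takes $O(\mathrm{nnz}(M)D^\delta+N^2/D^2)$ time.

**General dimensions.** Pad $M$ and cut it into $N\times N$ tiles $M_{IJ}$, grouping the nonzeros by bucket sort. Cut $Y$ into matching bands $Y_J$. For each band, tabulate all the values $\beta_w(Y_J)$ in $D^{O(1)}$ time.

For each $I$, accumulate the numbers $\sum_J\mu_w(M_{IJ})\beta_w(Y_J)$ by running through the lists $\mu(M_{IJ})$. By (11), the corresponding band of $MY$ is the combination of the matrices $\alpha_w$ with these coefficients. Forming it takes $D^{O(1)}$ time.

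There are $O(N_1+N_2)$ bands, and the tiles have total area at most $(N_1+N)(N_2+N)$. Adding the costs proves the theorem. ∎
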